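# Fundamental limits of pellet fuelling in a linear diffusive plasma: centrifuge versus gas gun

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recently proposed neuromorphic controller keeps the density error of a first-order plasma model ultimately within one pellet. We study how far this can be improved for the core density of a linear diffusive plasma, with a constant reference and identical, lossless pellets. Let $N$ be the number of launch slots per diffusion time and $\rho\in(0,1)$ the fraction of them that the reference requires. We fix $\rho$, let $N\to\infty$, and measure the ultimate error in pellets. With a gas gun, the optimal error is $\exp(-\sqrt{\pi\rho N}+O(\ln N))$. With a centrifuge, for almost every $\rho$, no controller gets below $\exp(-C(N\ln N)^{1/3})$, while a feedback loop with one spiking neuron reaches $\exp(-cN^{1/3})$. The constants depend on the plant and on $\rho$. For every $\rho$, we determine the logarithm of the optimal centrifuge error up to an additive term $O(N^{1/3}\ln^{2/3}N)$. The two actuators have the same leading exponent if and only if $1/\rho$ is an integer.

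## I. INTRODUCTION

The power of a fusion reactor depends on the density in the core of its plasma. In large tokamaks this density will be sustained by shooting in frozen pellets of fuel. A pellet is either fired or not, so some density ripple is unavoidable. It is useful to know how much of this ripple is due to the controller and how much to the actuator.

Jansen, Petri, van Berkel and Heemels [1] control a first-order plasma model with an integrate-and-fire neuron. Under conditions on the actuator speed and the threshold, they show that the error is ultimately at most $\alpha$, the density added by one pellet. Their later work [2] treats sigma-delta modulation and pellet preparation times for the same model. There the output jumps by $\alpha$ at each launch, so for a reference above $\alpha$ no controller can get below $\alpha/2$. A larger gain is possible only if transport smooths a pellet before it reaches the point of interest.

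Richer plasma models are left open in [1], as is the comparison of the two kinds of injector:

- A *centrifuge* can launch only at integer multiples of a slot time $T_c$.
- A *gas gun* can launch at any moment, provided that it waits between launches. We give it the waiting time $T_c$, so that both injectors have the same maximum rate.

We treat these two questions together, for a linear model in which the fuel diffuses to the core. All results concern a constant reference and sufficiently large $N=\tau/T_c$, with $\tau$ the diffusion time.

The closest mathematical work is on one-bit quantisation. Güntürk [3] constructed exponentially accurate modulators, later refined in [4], and our controller is built on his. The lower bounds in [3], [5] count bit strings and concern the worst input in a class, not one prescribed constant. Borwein and Erdélyi [6] bound from below, on short arcs, polynomials with bounded integer coefficients. Their bound uses a first nonzero coefficient, so it concerns a transient and not an ultimate error. Finally, theorems of Szegő and Helson, extended by Borichev, Sodin and Weiss [7], show that finitely valued sequences or stationary processes are periodic if their spectrum has a gap or a sufficiently deep zero. An accurate pellet schedule is only known to have a *small* spectrum on a *short* arc. We need periodicity under this weaker condition, together with a good bound on the period.

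Our main contribution is such a theorem. Every centrifuge schedule with error below $\exp(-C(N\ln N)^{1/3})$ is eventually periodic, with a common period that is too short to match most references. Second, we give a feedback controller which shows that the power $1/3$ is the right one. Third, we find the optimal gas gun error up to a polynomial factor, and the power there is $1/2$. Fourth, we describe the exceptional references at which a centrifuge does better. The pigeonhole step in the first result follows a method of Thue and Pisot [8], the use of cyclotomic polynomials follows [7], and the test function for the gas gun is of the classical kind studied in [9].

## II. PRELIMINARIES

We write $\hat F(\omega):=\int F(t)e^{-\mathrm i\omega t}dt$ and $\operatorname{sinc}t:=(\sin t)/t$. A continuous $F$ is *$\Omega$-band-limited* if $\hat F$ vanishes outside $[-\Omega,\Omega]$. Let $\|F\|_*^2:=\int(1+t^2)|F(t)|^2dt$. By Plancherel and Cauchy–Schwarz,

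$$\|F\|_*^2=\frac1{2\pi}\int\big(|\hat F|^2+|\hat F'|^2\big),\qquad \|F\|_1\le\sqrt\pi\,\|F\|_*. \tag{1}$$

The $q$-th cyclotomic polynomial is $\Phi_q$, and its degree is $\phi(q)$. We use the standard facts $q\le2\phi(q)^2$ and $\sum_{d\mid q}\phi(d)=q$. We also use Chebyshev's estimates [10]: with absolute constants, for $X\ge2$,

$$cX\le\sum_{p\le X,\ p\text{ prime}}\ln p\le\ln\operatorname{lcm}(1,\dots,\lfloor X\rfloor)\le CX. \tag{2}$$

A periodic binary sequence is a finite sum $u_k=\sum_{\theta\in\mathbb Q\cap[0,1)}U(\theta)e^{2\pi\mathrm i\theta k}$, with $|U|\le1$ and mean $U(0)$. We extend $U$ to $\mathbb Q$ with period one. The *orders* of $u$ are the reduced denominators of the $\theta$ with $U(\theta)\ne0$, and the largest order is its *wavelength*. For rational $\rho\in(0,1)$, let $Q(\rho)\ge2$ be the smallest wavelength of a periodic binary sequence with mean $\rho$. For irrational $\rho$, put $Q(\rho):=\infty$.

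A number $\rho$ is *$(\gamma,\mu)$-Diophantine*, with $\gamma\in(0,1]$ and $\mu\ge2$, if $|\rho-a/q|\ge\gamma q^{-\mu}$ for all integers $a$ and $q\ge1$. Almost every real number, and every real algebraic irrational, is Diophantine for some $(\gamma,\mu)$.

## III. HYBRID MODEL FOR CORE DENSITY WITH PELLET INJECTION

Consider a slab with its core at $\chi=0$, the deposition point at $\chi=1$ and the wall at $\chi=1+\beta$, where $\beta>0$. The unit of time is the diffusion time $\tau$, so $T_c=1/N$. Between launches the density profile flows according to

$$\partial_tn=\partial_\chi^2n,\qquad \partial_\chi n(t,0)=0,\qquad n(t,1+\beta)=0.$$

At a launch time $t_j$ it jumps to $n^+=n+(\alpha/\beta)\,\delta(\chi-1)$. The core density $n_e(t):=n(t,0)$ is then

$$n_e(t)=n_{\rm f}(t)+\alpha\sum_jh(t-t_j), \tag{3}$$

where the free response $n_{\rm f}$ is bounded and tends to zero. Our results hold for any plant (3) with the following property.

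**Assumption 1.** The response $h$ is a real Schwartz function that vanishes for $t\le0$, and $\int h=1$. There are $K\ge1$ and $b\ge0$ such that, for all $\omega\in\mathbb R$,

$$\frac{e^{-\sqrt{|\omega|/2}}}{K(1+|\omega|)^{b}}\le|\hat h(\omega)|,\qquad |\hat h(\omega)|+|\hat h'(\omega)|\le K(1+|\omega|)^be^{-\sqrt{|\omega|/2}}. \tag{4}$$

For the slab, $\hat h(\omega)=H(\mathrm i\omega)$ with

$$H(s)=\frac{\sinh(\beta\sqrt s)}{\beta\sqrt s\,\cosh((1+\beta)\sqrt s)}=\frac{e^{-\sqrt s}}{\beta\sqrt s}\cdot\frac{1-e^{-2\beta\sqrt s}}{1+e^{-2(1+\beta)\sqrt s}}.$$

The first form shows that $H$ is meromorphic, that $H(0)=1$, and that all zeros and poles are real and negative. The second shows that $\hat h$ and each of its derivatives are $O(e^{-\sqrt{|\omega|/2}})$, and that (4) holds with $b=1/2$. A constant flight delay preserves Assumption 1. The model of [1] is (3) with $h(t)=e^{-t}$ for $t\ge0$, and does not satisfy it.

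Let $r$ be the reference and $x:=r-n_e$ the error. The required pellet rate and the *load* are

$$\nu:=\frac r\alpha,\qquad \rho:=\frac\nu N\in(0,1).$$

A *gas gun schedule* is a finite or infinite sequence of times $t_j\ge0$ with $t_{j+1}-t_j\ge1/N$. It is a *centrifuge schedule* if every $Nt_j$ is an integer. In that case we put $u_k=1$ if a pellet is launched at time $k/N$, and $u_k=0$ otherwise. With

$$y(t):=\nu-\sum_jh(t-t_j),\qquad t\in\mathbb R,$$

the ultimate error of a schedule, in pellets, is

$$\varepsilon:=\limsup_{t\to\infty}\frac{|x(t)|}{\alpha}=\limsup_{t\to\infty}|y(t)|.$$

Let $E_g(\rho,N)$ and $E_c(\rho,N)$ be the infima of $\varepsilon$ over all gas gun and all centrifuge schedules, respectively. Then $E_g\le E_c$. Every controller produces a schedule, so lower bounds on these quantities apply whatever the controller knows or measures. In these units, the guarantee of [1] for its own model reads $\varepsilon\le1$.

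## IV. NEUROMORPHIC CONTROLLER

Fix $\kappa\in(0,1/2)$, and let $\operatorname{sat}$ be the projection onto $[\kappa,1-\kappa]$. The centrifuge controller updates its states once per slot. A slow integrator estimates the load from the measured error,

$$\lambda_{k+1}=\operatorname{sat}\Big(\lambda_k+\frac{\eta}{\alpha N^2}\,x(k/N)\Big),\qquad\lambda_0\in[\kappa,1-\kappa], \tag{5}$$

with gain $\eta>0$. It drives a neuron with membrane potential $\xi_k$ and residual $v_k$,

$$\xi_k=\lambda_k+\sum_{j=0}^{m-1}d_jv_{k-D_j},\qquad u_k=\begin{cases}1,&\xi_k\ge1/2,\\0,&\xi_k<1/2,\end{cases}\qquad v_k=\xi_k-u_k, \tag{6}$$

where $v_k=0$ for $k<0$. The delays and weights are those of [3]:

$$D_j=1+\sigma j^2,\qquad d_j=\prod_{0\le l<m,\ l\ne j}\frac{D_l}{D_l-D_j},\qquad \sigma=\Big\lceil\frac5{\ln(1+2\kappa)}\Big\rceil. \tag{7}$$

For $m=1$, (6) is an integrate-and-fire neuron with reset by subtraction. For larger $m$, the neuron recalls $m$ of its past residuals.

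## V. MAIN ANALYSIS

Assumption 1 is in force throughout, and the proofs are collected in the Appendix. We begin with the lower bound for the centrifuge. Put $\ell_N:=(N\ln N)^{1/3}$.

**Theorem 1.** *There are $A,N_0>0$, depending only on $h$, such that for each $N\ge N_0$ there is a positive integer $P_N\le e^{A\ell_N}$ with the following property. For every $\rho\in(0,1)$, every centrifuge schedule with $\varepsilon\le e^{-A\ell_N}$ satisfies $u_{k+P_N}=u_k$ for all large $k$. Consequently,*

$$E_c(\rho,N)\ge\min\big\{e^{-A\ell_N},\ \operatorname{dist}(\rho,P_N^{-1}\mathbb Z)\big\}. \tag{8}$$

*In particular, for each $N\ge N_0$:*

*(i) $E_c(\rho,N)\ge e^{-2A\ell_N}$ outside a set of loads of measure at most $2e^{-A\ell_N}$;*

*(ii) $E_c(\rho,N)\ge\gamma e^{-\mu A\ell_N}$ if $\rho$ is $(\gamma,\mu)$-Diophantine.*

No noise, disturbance or transient is involved in this bound. To make the ripple very small, the centrifuge must lock into a periodic pattern. Its mean rate is then confined to a grid, and the rounding error appears as an offset. The next theorem shows that the bound is close to the truth.

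**Theorem 2.** *There are $c_1,c,\eta_0,N_0>0$, depending only on $h$ and $\kappa$, such that the following holds. Let $N\ge N_0$, $\rho\in[\kappa,1-\kappa]$, $m=\lfloor c_1N^{1/3}\rfloor$ and $\eta\in(0,\eta_0]$. Then every solution of the closed loop (3), (5)–(7) has $\varepsilon\le e^{-cN^{1/3}}$.*

For every Diophantine load and all large $N$, we thus have

$$c_\rho N^{1/3}\le\ln\frac1{E_c(\rho,N)}\le C_\rho(N\ln N)^{1/3}. \tag{9}$$

A gas gun with the same maximum rate does much better.

**Theorem 3.** *There are $C,N_0$, depending only on $h$ and $\kappa$, such that for $N\ge N_0$ and $\rho\in[\kappa,1-\kappa]$,*

$$N^{-C}e^{-\sqrt{\pi\rho N}}\le E_g(\rho,N)\le N^{C}e^{-\sqrt{\pi\rho N}}.$$

It remains to treat the exceptional loads. With the convention $\ln(1/0)=\infty$, define

$$\Lambda(\rho,N):=\sup_{\rho'\in\mathbb Q\cap(0,1)}\ \min\Big\{\ln\frac1{|\rho-\rho'|},\ \sqrt{\frac{\pi N}{Q(\rho')}}\Big\}.$$

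The two terms measure the offset and the ripple of a periodic pattern with mean $\rho'$.

**Theorem 4.** *There are $C,N_0$, depending only on $h$ and $\kappa$, such that for $N\ge N_0$ and all $\rho\in[\kappa,1-\kappa]$,*

$$\Lambda(\rho,N)-C\ln N\le\ln\frac1{E_c(\rho,N)}\le\Lambda(\rho,N)+CN^{1/3}\ln^{2/3}N. \tag{10}$$

*Hence, for every fixed $\rho\in(0,1)$,*

$$\lim_{N\to\infty}\frac1{\sqrt N}\ln\frac1{E_c(\rho,N)}=\sqrt{\frac\pi{Q(\rho)}}. \tag{11}$$

*This equals the gas gun value $\sqrt{\pi\rho}$ if and only if $1/\rho$ is an integer.*

The limit (11) is positive at every rational load and zero at every irrational one. On the first-order model, in the regime covered by [1], the choice of actuator changes the optimal error by at most a factor two. On a diffusive plasma it changes the power of $N$ in the exponent, for almost every load.

**Remark 1.** Spreading the pellets evenly over the slots is far from optimal. Let $\rho$ be $(\gamma,\mu)$-Diophantine, $N\ge2$, and $u_k=\lfloor(k+1)\rho\rfloor-\lfloor k\rho\rfloor$, the output of a first-order sigma-delta modulator with constant input. Dirichlet's theorem gives integers $1\le j\le N$ and $a$ such that $\theta:=j\rho-a$ has $|\theta|\le1/N$. By equidistribution of $k\rho$ modulo one, the time average of $y(t)e^{-2\pi\mathrm iN\theta t}$ has modulus $N|\hat h(2\pi N\theta)|\,|\sin\pi\theta|/(\pi j)$. Hence $\varepsilon\ge c|\theta|\ge c\gamma N^{1-\mu}$, so this schedule gains at most a power of $N$.

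## VI. NUMERICAL EXAMPLE

The table gives $\lim N^{-1/2}\ln(1/E)$ for three neighbouring loads. The entries are evaluated from Theorems 3 and 4 and are not simulation results.

| Load $\rho$ | $Q(\rho)$ | Gas gun | Centrifuge |
|---|---|---|---|
| $1/4=0.250$ | $4$ | $0.89$ | $0.89$ |
| $4/15\approx0.267$ | $10$ | $0.92$ | $0.56$ |
| $2-\sqrt3\approx0.268$ | $\infty$ | $0.92$ | $0$ |

The middle row shows that $Q(\rho)$ need not be the denominator of $\rho$. Launch in the slots $k\equiv0\pmod 6$ and $k\equiv1\pmod{10}$. These sets are disjoint by parity, the mean is $1/6+1/10=4/15$, and all orders divide 6 or 10.

No smaller wavelength is possible. A binary sequence whose orders are at most 9 is the sum of a real 5-periodic sequence and a real 504-periodic sequence. By the Chinese remainder theorem, all pairs of their values occur. Since the sum takes at most two values, one summand is constant. The denominator of the mean then divides 5 or 504, so it is not 15.

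The evenly spread pattern with mean $4/15$ has wavelength 15 and reaches only $\sqrt{\pi/15}\approx0.46$. It is asymptotically beaten by the pattern above, even though that pattern sometimes fires in adjacent slots.

## VII. CONCLUSIONS

For a linear diffusive plasma with a constant reference, we compared the best ultimate errors of the two pellet actuators as $N\to\infty$. The gas gun reaches $\exp(-\sqrt{\pi\rho N}+O(\ln N))$. The centrifuge reaches $\exp(-N^{1/3+o(1)})$ for almost every load, and one neuron in a feedback loop is enough for this. Several questions remain.

*a) The logarithm:* The two sides of (9) differ by a factor $(\ln N)^{1/3}$, and we have not closed this gap.

*b) Finite $N$:* The constants are not optimised and $N_0$ is very large. The theorems describe scaling and do not predict the ripple in present machines.

*c) Faster centrifuges:* Theorem 1 also covers small loads. Outside its exceptional set, an error $e^{-c\sqrt\nu}$ requires $N\ln N$ to be at least of order $\nu^{3/2}$. We do not know how many slots suffice.

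## APPENDIX

Positive constants $c,C$ may change from line to line. They depend only on $h$ and, in the proofs of Theorems 2–4, on $\kappa$. We always take $N$ large.

For $s\ge1$ and real $\theta$, Poisson summation and (4) give

$$\sum_{k\in\mathbb Z}e^{2\pi\mathrm i\theta k}h(t-k/s)=s\sum_{a\in\mathbb Z}\hat h\big(2\pi s(\theta+a)\big)e^{2\pi\mathrm is(\theta+a)t}, \tag{12}$$

$$\sum_{a\ne0}|\hat h(2\pi sa)|\le Cs^be^{-\sqrt{\pi s}}. \tag{13}$$

For (13), use $\sqrt{s|a|}\ge\sqrt s+\sqrt{|a|}-1$.

**Lemma 1.** *Let $\Omega\ge2$, and let $F$ be $\Omega$-band-limited with $\|F\|_*<\infty$. Every gas gun schedule satisfies*

$$\limsup_{t\to\infty}\Big|\nu\!\int\! F-\sum_jF(t-t_j)\Big|\le\Omega^Ce^{\sqrt{\Omega/2}}\,\|F\|_*\,\varepsilon.$$

*Proof.* Define $g$ by $\hat g=\hat F/\hat h$. By (4), both $1/\hat h$ and its derivative are bounded by $\Omega^Ce^{\sqrt{\Omega/2}}$ on $[-\Omega,\Omega]$. So (1) gives $\|g\|_1\le\Omega^Ce^{\sqrt{\Omega/2}}\|F\|_*$. We have $F=g*h$ and $\int g=\int F$, and $\sum_j|h(t-t_j)|$ is bounded in $t$. By Fubini's theorem, the expression inside the modulus is $(g*y)(t)$. Since $y$ is bounded, $\limsup|g*y|\le\|g\|_1\varepsilon$. ∎

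**Lemma 2.** *Suppose that a centrifuge schedule eventually agrees with a periodic sequence with coefficients $U$ and mean $\rho'$. Then, for every rational $\theta\ne0$,*

$$\varepsilon\ge N|\rho-\rho'|,\qquad \varepsilon\ge N|U(\theta)|\,|\hat h(2\pi N\theta)|. \tag{14}$$

*Moreover,*

$$\varepsilon\le N|\rho-\rho'|+N\sum_{\theta\ne0}|U(\theta)|\,|\hat h(2\pi N\theta)|. \tag{15}$$

*Proof.* By (12), $y(t)$ differs by $o(1)$ from the periodic function

$$N(\rho-\rho')-N\sum_{\theta\in\mathbb Q\setminus\{0\}}U(\theta)\hat h(2\pi N\theta)e^{2\pi\mathrm iN\theta t}.$$

The supremum norm of this function is $\varepsilon$. It is at least the modulus of each Fourier coefficient, and at most the sum of these moduli. ∎

The next lemma provides a slowly varying function whose samples are almost integers.

**Lemma 3.** *For every sufficiently large integer $M$ there are a real $(5/M)$-band-limited function $f$ and a nonzero integer sequence $(p_k)$, supported on $n\le155M^2\ln M$ consecutive integers, such that*

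$$\|f\|_*\le M^{16M},\qquad\sum_{k\in\mathbb Z}|f(k)-p_k|\le\frac14.$$

*Proof.* Put $L:=\lceil30M\ln M\rceil$, $n:=5ML$ and $B:=(8n)^{5M}$. For large $M$ we have $8n\le M^3$, so $B\le M^{15M}$. Also $2^{-L}\le M^{-20M}$. The function

$$\psi(t):=\operatorname{sinc}\Big(\frac{\pi t}M\Big)\Big(\operatorname{sinc}\frac t{ML}\Big)^L$$

is $((\pi+1)/M)$-band-limited. It satisfies $\psi(0)=1$, $\psi(jM)=0$ for integers $j\ne0$, and $|\psi(t)|\le\min\{1,(ML/|t|)^L\}$.

Let $W:=\{-2ML,\dots,3ML-1\}$, a set of $n$ integers. For $a\in\{0,\dots,B\}^L$, consider

$$f_a(t):=\sum_{j=0}^{L-1}a_j\psi(t-jM)$$

and the vector of fractional parts of $(f_a(k))_{k\in W}$. Divide $[0,1)^n$ into $(8n)^n=B^L$ cubes of side $1/(8n)$. Two of the $(B+1)^L$ vectors lie in the same cube.

The difference of the two functions is $f=f_a$ for a nonzero integer vector $a$ with $|a_j|\le B$. For $k\in W$, the value $f(k)$ is within $1/(8n)$ of an integer $p_k$. Put $p_k:=0$ for $k\notin W$. Since $p_{jM}=a_j$ for $0\le j<L$, the sequence $p$ is nonzero.

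The indices in $W$ contribute at most $1/8$ to the sum in the lemma. For $k\notin W$ we have $|k-jM|>2ML$ for all $0\le j<L$. Hence

$$\sum_{k\notin W}|f(k)|\le2LB\int_{2ML}^\infty\Big(\frac{ML}t\Big)^Ldt\le8MLB\,2^{-L}\le\frac18.$$

Finally, $\|\psi(\cdot-jM)\|_*\le C(ML)^{3/2}$, so $\|f\|_*\le CLB(ML)^{3/2}\le M^{16M}$. ∎

### Proof of Theorem 1

**An integer recurrence shared by all accurate schedules**

Take $f$ and $p$ from Lemma 3 with $M:=\lfloor N^{1/3}\ln^{-2/3}N\rfloor$. Then $M\ln M\le\ell_N$ and $\sqrt{N/M}\le2\ell_N$. The function $F(t):=f(Nt)$ is $(5N/M)$-band-limited, and $\|F\|_*\le\|f\|_*$. Lemma 1 at the times $t=k/N$ gives

$$\limsup_{k\to\infty}\Big|\nu\!\int\! F-\sum_lf(l)u_{k-l}\Big|\le e^{C\ell_N}\varepsilon.$$

Choose $A$ so that the right side is less than $1/8$ whenever $\varepsilon\le e^{-A\ell_N}$, and consider such a schedule. By Lemma 3, for all large $k$ the *integer* $\sum_lp_lu_{k-l}$ is within $3/8$ of the constant $\nu\int F$. It is therefore the same integer for all large $k$.

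Taking differences, $u$ eventually satisfies the linear recurrence with characteristic polynomial

$$R_N(z):=(z-1)\sum_{l\in W}p_lz^{\max W-l}.$$

This is a nonzero integer polynomial of degree at most $n$. It depends on $N$ only, and not on the load or the schedule.

**Bounding the period**

Eventually each $u_k$ is determined by the preceding $n$ bits, so $u$ is eventually periodic. The recurrence gives $R_N(e^{2\pi\mathrm i\theta})U(\theta)=0$ for all $\theta$. Cyclotomic polynomials are irreducible, so every order of the periodic tail belongs to

$$\mathcal S_N:=\{q:\Phi_q\text{ divides }R_N\},\qquad\text{and}\qquad\sum_{q\in\mathcal S_N}\phi(q)\le n. \tag{16}$$

Thus $P_N:=\operatorname{lcm}\mathcal S_N$ is a period of the tail.

We bound $P_N$ as in Landau's estimate for the order of a permutation. Call $w$ a *component* of $q$ if it is a prime power with $w\mid q$ and $\gcd(w,q/w)=1$. We have $w\le2\phi(w)$, and $\phi(w)\ge2$ unless $w=2$. A sum of integers that are at least 2 does not exceed their product. So the components of $q$ sum to at most $2\phi(q)+2\le4\phi(q)$.

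Each component of $P_N$ is a component of some $q\in\mathcal S_N$. By (16), the components of $P_N$ therefore sum to at most $4n$. At most $4n/X$ of them exceed $X$, and the product of the others divides $\operatorname{lcm}(1,\dots,\lfloor X\rfloor)$. With $X=\sqrt{n\ln n}$, (2) gives

$$\ln P_N\le CX+\frac{4n}X\ln(4n)\le C\sqrt{n\ln n}\le CM\ln M\le C\ell_N.$$

After increasing $A$ if necessary, $P_N\le e^{A\ell_N}$.

**From the period to the error**

The mean of the tail lies in $P_N^{-1}\mathbb Z$, so (14) proves (8). The loads within $e^{-2A\ell_N}$ of this grid have measure at most $2P_Ne^{-2A\ell_N}$, which gives (i). A $(\gamma,\mu)$-Diophantine load is at distance at least $\gamma P_N^{-\mu}$ from the grid, which gives (ii). ∎

### Proof of Theorem 2

The first two steps adapt the analysis of [3] to the response $h$.

**The residual stays bounded**

Let $\Pi:=\prod_{l\ge1}(1+1/(\sigma l^2))\le e^{\pi^2/(6\sigma)}$. Then $|d_0|\le\Pi$. For $1\le j<m$,

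$$|d_j|\le\frac\Pi{\sigma j^2}\prod_{1\le l<m,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac\Pi{\sigma j^2}\cdot\frac{2((m-1)!)^2}{(m-1-j)!\,(m-1+j)!}\le\frac{2\Pi}{\sigma j^2}.$$

Hence $\sum_j|d_j|\le e^{\pi^2/(2\sigma)}\le1+2\kappa$. If all earlier residuals have modulus at most $1/2$, then $\xi_k\in[-1/2,3/2]$, and so $|v_k|\le1/2$. By induction this holds for all $k$.

**The residual has little effect on the core**

Put $z_k:=\lambda_k-\rho$. By (6), $\lambda_k-u_k=v_k-\sum_jd_jv_{k-D_j}$. Therefore

$$y(t)=-\sum_{k\ge0}z_kh(t-k/N)+w_1(t)+w_2(t), \tag{17}$$

where

$$w_1(t):=\rho\Big(N-\sum_{k\ge0}h(t-k/N)\Big),$$

$$w_2(t):=\sum_{k\ge0}v_k\Big[h\Big(t-\frac kN\Big)-\sum_jd_jh\Big(t-\frac{k+D_j}N\Big)\Big].$$

By (12) and (13), $\limsup|w_1|\le N^Ce^{-\sqrt{\pi N}}$.

The $d_j$ are the Lagrange weights for extrapolation from the nodes $D_j$ to $0$. We have $\prod_jD_j/m!\le(2\sigma m)^m$, and $D_{m-1}\le N$ for large $N$. By the Lagrange remainder formula, the bracket in $w_2$ has modulus at most

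$$(2\sigma m/N)^m\max_{I_k}|h^{(m)}|,\qquad I_k:=[t-k/N-1,\ t-k/N].$$

The maximum is at most $\int_{I_k}(|h^{(m)}|+|h^{(m+1)}|)$, and each point lies in at most $N+1$ of the intervals $I_k$.

For $a\ge1$ we have $\sup_\omega(1+|\omega|)^ae^{-\sqrt{|\omega|/2}}\le(Ca^2)^a$. Together with (1) and (4), this gives $\|h^{(l)}\|_1\le(Cl^2)^l$ for $l\ge1$. It follows that $|w_2|\le N(C_1m^3/N)^m$ for a constant $C_1$. With $c_1:=(eC_1)^{-1/3}$, this is at most $Ne^{-m}$. Hence

$$\bar w:=\limsup_{t\to\infty}|w_1+w_2|\le e^{-cN^{1/3}}.$$

**The integrator finds the load**

Let $h_l:=h(l/N)/N$ and $\bar h:=\sum_lh_l$. Then $\bar h\in[1/2,2]$, $\sum_l|h_l|\le C$ and $\sum_ll|h_l|\le CN$. Put $y_k:=x(k/N)/(\alpha N)$, $Y:=\limsup|y_k|$ and $Z:=\limsup|z_k|\le1$. By (17), $Y\le CZ+\bar w$.

The projection in (5) is nonexpansive and fixes both $\lambda_k$ and $\rho$. Therefore

$$|z_{k+1}-z_k|\le\frac\eta N|y_k|,\qquad |z_{k+1}|\le\Big(1-\frac{\eta\bar h}N\Big)|z_k|+\frac\eta N|y_k+\bar hz_k|.$$

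The first inequality gives $\limsup_k|z_k-z_{k-l}|\le l\eta Y/N$ for each $l$. With (17) and dominated convergence, we get $\limsup|y_k+\bar hz_k|\le C\eta Y+\bar w$. The second inequality then yields

$$\bar hZ\le C\eta(CZ+\bar w)+\bar w.$$

For $\eta_0$ small enough this implies $Z\le C\bar w$. Finally, (17) gives $\varepsilon\le CNZ+\bar w\le e^{-cN^{1/3}}$, with a smaller $c$. ∎

### Proof of Theorem 3

**Periodic firing**

The schedule $t_j=j/\nu$ is admissible because $\nu\le N$. By (12) and (13), it has $\varepsilon\le C\nu^{b+1}e^{-\sqrt{\pi\nu}}$.

**Detecting a pause between launches**

Consider any schedule with $\varepsilon\le1$. As $T\to\infty$ with $N$ fixed,

$$\int_0^T\sum_jh(t-t_j)\,dt=\#\{j:t_j\le T\}+O(1).$$

So the upper density of launches is at most $\nu+1$. Hence there are arbitrarily late open intervals of length $1/(\nu+2)$ without a launch.

Let $\psi(s):=\cos(\pi s/2)/(1-s^2)$. Its Fourier transform is $\pi\cos\omega$ on $[-\pi/2,\pi/2]$ and zero elsewhere. By Plancherel, $\int\psi^2=\int s^2\psi^2=\pi^2/4$. Define

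$$F(t):=(a^2-s^2)\psi(s)^2,\qquad s=2(\nu+3)t,\qquad a=\frac{\nu+3}{\nu+2}.$$

Then $F$ is $2\pi(\nu+3)$-band-limited, $\|F\|_*\le C$, and $F(t)\le0$ for $|t|\ge1/(2(\nu+2))$. Moreover,

$$\nu\int F=\frac{\pi^2\nu(a^2-1)}{8(\nu+3)}\ge\frac cN.$$

At the midpoint $t$ of each interval without a launch, $\sum_jF(t-t_j)\le0$. Lemma 1 therefore gives $c/N\le N^Ce^{\sqrt{\pi(\nu+3)}}\varepsilon$, which is the lower bound. ∎

### Proof of Theorem 4

**Periodic patterns attain $\Lambda$**

Let $\rho'\in\mathbb Q\cap(0,1)$, and use a periodic schedule with mean $\rho'$ and wavelength $Q=Q(\rho')$. Its frequencies have the form $a/d$ with $d\le Q$. If $Q\le N$, then (15) and (13) give

$$E_c(\rho,N)\le N^C\max\big\{|\rho-\rho'|,\ e^{-\sqrt{\pi N/Q}}\big\}.$$

If $Q>N$, the same bound holds because the empty schedule has $\varepsilon\le N$. This proves the left inequality in (10).

**The coefficients of the largest order cannot all be small**

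For the right inequality, take any centrifuge schedule. Since $\Lambda\ge0$, we may assume $\varepsilon\le e^{-A\ell_N}$. By Theorem 1, the schedule has a periodic tail. By (14), its mean $\rho'$ lies in $(0,1)$ and

$$\ln\frac1\varepsilon\le\ln\frac1{|\rho-\rho'|}. \tag{18}$$

Its wavelength $q$ satisfies $q\ge Q(\rho')\ge2$. By (16), also $q\le2n^2\le2N^2$. We claim that

$$\prod_{1\le a\le q,\ \gcd(a,q)=1}|U(a/q)|\ge q^{-q}. \tag{19}$$

Apply $R:=\prod_{d<q}\Phi_d$, as a polynomial in the forward shift, to the periodic extension of the tail. This removes all orders below $q$ and leaves a $q$-periodic integer sequence $(w_k)$. For each primitive root $\zeta=e^{2\pi\mathrm ia/q}$,

$$qR(\zeta)U(a/q)=\sum_{k=0}^{q-1}w_k\zeta^{-k}.$$

These $\phi(q)$ numbers are the Galois images of one algebraic integer. It is nonzero, because $q$ is an order of the tail and $R(\zeta)\ne0$. Their product is therefore a nonzero integer.

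By [11], for $1\le d<q$ the modulus of the resultant of $\Phi_d$ and $\Phi_q$ is $p^{\phi(d)}$ if $q/d$ is a power of a prime $p$, and is 1 otherwise. Hence

$$\prod_\zeta|R(\zeta)|\le\prod_{d\mid q,\ d<q}q^{\phi(d)}=q^{q-\phi(q)},$$

and (19) follows.

**Many of these coefficients reach the core**

For $1\le X\le q$, let $J$ be the number of integers in $[1,X]$ that are coprime to $q$. The logarithms of the primes dividing $q$ sum to at most $\ln q$, and there are at most $J-1$ other primes up to $X$. So $\sum_{p\le X}\ln p\le J\ln q$. By (2), and by $J\ge1$ when $X<2$, we get $J\ge cX/\ln q$.

For each of these $J$ integers $a$, (14) and (4) give $|U(a/q)|\le N^Ce^{\sqrt{\pi NX/q}}\varepsilon$. The other factors in (19) are at most 1. Therefore

$$\ln\frac1\varepsilon\le\sqrt{\frac{\pi NX}q}+C\ln N+C\frac qX\ln^2q.$$

Choose $X:=\max\{1,q/q_0\}$ with $q_0:=N^{1/3}\ln^{-4/3}N\ge1$. Then $q/X=\min\{q,q_0\}$. Both $\sqrt{N/q_0}$ and $q_0\ln^2N$ equal $N^{1/3}\ln^{2/3}N$. Since $Q(\rho')\le q\le2N^2$, we obtain

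$$\ln\frac1\varepsilon\le\sqrt{\frac{\pi N}{Q(\rho')}}+CN^{1/3}\ln^{2/3}N.$$

Together with (18), this proves the right inequality in (10).

**The limit for a fixed load**

Fix $\rho$, choose $\kappa<\min\{\rho,1-\rho\}$, and let $Q_0\ge2$ be an integer. Only finitely many $\rho'$ have $Q(\rho')\le Q_0$, since their denominators divide $\operatorname{lcm}(1,\dots,Q_0)$. Those different from $\rho$ contribute $O(1)$ to the supremum defining $\Lambda$. Those with $Q(\rho')>Q_0$ contribute at most $\sqrt{\pi N/Q_0}$. If $\rho$ is rational, then $\rho'=\rho$ contributes exactly $\sqrt{\pi N/Q(\rho)}$. Dividing by $\sqrt N$ and letting first $N$ and then $Q_0$ tend to infinity gives (11).

If this limit equals $\sqrt{\pi\rho}$, then $1/\rho=Q(\rho)$ is an integer. Conversely, let $\rho=1/q$ with $q$ an integer. Firing in every $q$-th slot shows that $Q(\rho)\le q$. The inequality $E_g\le E_c$, with (11) and Theorem 3, gives $Q(\rho)\ge q$. ∎

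## REFERENCES

[1] L.L.T.C. Jansen, E. Petri, M. van Berkel and W.P.M.H. Heemels, "Nuclear fusion plasma fuelling with ice pellets using a neuromorphic controller," arXiv:2509.02147, 2025.

[2] L.L.T.C. Jansen, E. Petri, M. van Berkel and W.P.M.H. Heemels, "Fuelling fusion plasmas with pellets: Can neuromorphic control outperform Sigma-Delta modulation?" arXiv:2604.26476, 2026.

[3] C.S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, vol. 56, 2003.

[4] P. Deift, C.S. Güntürk and F. Krahmer, "An optimal family of exponentially accurate one-bit sigma-delta quantization schemes," arXiv:1001.5079, 2010.

[5] F. Krahmer and R. Ward, "Lower bounds for the error decay incurred by coarse quantization schemes," arXiv:1004.3517, 2010.

[6] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.*, vol. 46, 1997.

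[7] A. Borichev, M. Sodin and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," arXiv:1701.03407, 2017.

[8] M.-J. Bertin et al., *Pisot and Salem Numbers*. Birkhäuser, 1992.

[9] B.F. Logan, "Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions," *SIAM J. Math. Anal.*, vol. 14, 1983.

[10] G.H. Hardy and E.M. Wright, *An Introduction to the Theory of Numbers*. Oxford University Press, Ch. XXII.

[11] T.M. Apostol, "Resultants of cyclotomic polynomials," *Proc. Amer. Math. Soc.*, vol. 24, 1970.
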